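\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\widehat{\mathrm{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\phim}{\boldsymbol{\phi}_m}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On sharp generalization bounds\\ in moment-based domain adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment-based domain adaptation aligns the first $m$ moments of each coordinate of a source and a target distribution. Zellinger, Moser and Saminger-Platz bounded the resulting target risk for smooth densities of nearly maximal entropy, provided that the samples are exponentially large in $m$ and their moments are exponentially close. We prove a smaller bound that needs neither condition. Its sampling error is linear in $m$, instead of exponential, and does not depend on the dimension. Samples of polynomial size suffice to make the bound informative. If the two conditions are kept, the smoothness assumption can be dropped instead. Lower bounds show that the dependence on the moment distance is optimal at every scale, up to a fixed power of $m$, and that the constant of the entropy term is optimal.
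\end{abstract}

\section{Motivation}
\label{sec:intro}

A classifier is often trained under one distribution and used under another. A popular remedy is to learn a representation in which the first $m$ moments of every coordinate nearly agree for the two distributions~\cite{cmd}. In general, such agreement says little about the risk of the classifier.

Zellinger, Moser and Saminger-Platz~\cite{zms} showed that it does control the risk for smooth densities on $[0,1]^N$ whose entropy is within $\epsilon$ of the maximum permitted by their moments. Their theorem applies only if the sample size $k$ exceeds $e^{3m}$ and the sample moments differ by less than $e^{-3m/2}$. It then multiplies both the moment distance and the sampling error by a factor of order $e^{3m/4}$. We ask \emph{which of these exponential costs are inherent in learning from aligned moments.}

Our approach is to compare both densities with a single reference density, the normalized geometric mean of their maximum entropy approximations. No density has to be estimated from the samples. For the class of densities of~\cite{zms}, we show that with probability at least $1-\delta$ the change of domain adds at most
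\begin{equation}
\label{eq:intro}
\min\Big\{\tfrac15 e^{3m/4}\,\hat t,\ \tfrac32 m^{3/4}\sqrt{\hat t}\Big\}
+6m\sqrt{\frac{\log(3/\delta)}{k}}+\sqrt{2\epsilon}
\end{equation}
to the usual terms of the risk bound. Here $\hat t$ is the Euclidean distance between the sample moment vectors. Each summand is smaller than its counterpart in~\cite{zms}, and both side conditions have disappeared.

The only exponential factor left is the slope at $\hat t=0$. We prove that this factor and the square root are both unavoidable, up to a fixed power of $m$, and that $\sqrt{2\epsilon}$ has the best possible constant. We also determine the role of smoothness. Either the smoothness assumption or the two side conditions can be removed from the theorem of~\cite{zms}, but not both.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} recalls the theorem to be improved. Section~\ref{sec:approach} gives upper and lower bounds for exact moments. The learning bound is stated in Section~\ref{sec:main} and applied in Section~\ref{sec:application}. The proofs are collected in Section~\ref{sec:proofs}.

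\section{Related Work}
\label{sec:related}

Ben-David et al.~\cite{bendavid} bound the target risk by the source risk, a distance between the distributions and the error of a best joint model. Zellinger et al.~\cite{zms}, see also~\cite{thesis}, bound that distance by moments. They use local estimates of Barron and Sheu~\cite{barron}, whose constants are exponential in the supremum norm of the log-density. We are not aware of a later improvement of their theorem.

Klivans, Stavropoulos and Vasilyan~\cite{ksv} certify target risk by matching all mixed moments of low degree. They allow arbitrary targets but require polynomial approximability of the classifiers. Here the classifiers form an arbitrary VC class and only univariate moments are compared.

The idea of bounding a divergence between maximum entropy distributions by the norm of the natural parameter times a moment error is not ours. It underlies the guarantees of Dud\'ik, Phillips and Schapire~\cite{dudik} and the square-root stability theorem of Straszak and Vishnoi~\cite{sv}, which is the closest precursor of the second branch in Eq.~\eqref{eq:intro}. That theorem concerns exact maximum entropy distributions on finite subsets of a lattice, and its constant is polynomial in the total number of moments. Our bounds cover approximate maximum entropy and samples, are free of $N$, and come with lower bounds. Straszak and Vishnoi ask whether their square root can be removed. Theorem~\ref{thm:lower} gives a negative answer to the analogous question in our setting, but does not decide theirs.

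Our sampling analysis uses exponential Markov inequalities for likelihood ratios, as in Wong and Shen~\cite{wong}, and Gilardoni's Pinsker inequality for R\'enyi divergences~\cite{gilardoni}. Tail conditions under which log-likelihood ratios have Bernstein-type moments are studied in~\cite{wong,kaji}. We verify such a condition uniformly in the dimension by a stopping argument in the style of the Ottaviani and Hoffmann-J{\o}rgensen inequalities~\cite{lt}. The lower bound uses the classical count of zeros of quasi-orthogonal polynomials~\cite{szego}.

\section{Notations and Preliminaries}
\label{sec:prelim}

Densities are taken with respect to Lebesgue measure on $[0,1]^N$. We write $p_1,\dots,p_N$ for the marginals of $p$, $1$ for the uniform density, $z_+=\max\{z,0\}$ and $\TV(p,q)=\frac12\norm{p-q}_{L^1}$. The samples $X_p$ and $X_q$ consist of $k$ draws from $p$ and $k$ draws from $q$, all independent. Averages over them are denoted by $\hE_p$ and $\hE_q$.

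Let $\R_m[x]$ be the space of polynomials of degree at most $m$, where $m\ge2$, and let $1,\eta_1,\dots,\eta_m$ be the orthonormal Legendre polynomials on $[0,1]$. We put
\[
\phim(\mathbf x)=\big(\eta_j(x_i)\big)_{i\le N,\,j\le m},\qquad
\bmu_p=\E_p[\phim],\qquad \hmu_p=\hE_p[\phim].
\]
An orthogonal change of the basis $\phim$ does not affect Euclidean distances between moment vectors.

\subsection{Statistical Learning Theory}

Let $\FF$ be a class of $\{0,1\}$-valued functions of VC-dimension at most $d$, where $1\le d\le k$, with the usual measurability properties. Let $l$ be a $[0,1]$-valued labeling function. With probability at least $1-\delta/3$, all $f\in\FF$ satisfy
\begin{equation}
\label{eq:vc}
\E_p|f-l|\le\hE_p|f-l|+V_k(\delta),\qquad
V_k(\delta)=\sqrt{\frac{2d\log(ek/d)}{k}}+\sqrt{\frac{\log(3/\delta)}{2k}}.
\end{equation}
This is the Rademacher bound combined with the lemmas of Sauer and Massart~\cite[Chapter~3]{mohri}. Indeed, on a sample the functions $|f-l|-\frac12$ give at most $(ek/d)^d$ vectors, each of norm at most $\sqrt k/2$.

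\subsection{Domain Adaptation}

For labeling functions $l_p,l_q$ let $\lambda^*=\inf_{f'\in\FF}(\E_p|f'-l_p|+\E_q|f'-l_q|)$. Since $|f-f'|$ is an indicator function, $\E_q|f-f'|\le\E_p|f-f'|+\TV(p,q)$. As in~\cite{bendavid}, two triangle inequalities give
\begin{equation}
\label{eq:da}
\E_q|f-l_q|\le\E_p|f-l_p|+\lambda^*+\TV(p,q).
\end{equation}

\subsection{Maximum Entropy Distributions}

Let $h(p)=-\int p\log p$ and $D(p\Vert q)=\int p\log(p/q)$, and suppose that $\log p$ is bounded. There is a unique density $p^*$ with moments $\bmu_p$ whose logarithm is an affine function of $\phim$. It maximizes the entropy among all densities with these moments, it minimizes $D(p\Vert\cdot)$ among all densities of this exponential form, and $D(p\Vert p^*)=h(p^*)-h(p)$; see~\cite{csiszar,barron}.

By uniqueness, $p^*$ is the product of the maximum entropy densities $p_i^*$ of the marginals. Together with $h(p)\le\sum_ih(p_i)$ and $h(p)\le h(p^*)$, this gives
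\begin{equation}
\label{eq:sums}
\sum_{i=1}^ND(p_i\Vert p_i^*)\le D(p\Vert p^*),\qquad
\sum_{i=1}^ND(p_i^*\Vert1)=-h(p^*)\le\norm{\log p}_\infty .
\end{equation}

\section{Formal Problem Statement}
\label{sec:problem}

The class $\HH_{m,\epsilon}$ of~\cite{zms} consists of the densities $p$ such that
\begin{itemize}
\item[(A1)] $h(p^*)-h(p)\le\epsilon$,
\item[(A2)] $\norm{\log p}_\infty\le L_m:=(3m-6)/2$,
\item[(A3)] each $\log p_i$ lies in the Sobolev space $W_2^m$ and $\norm{(\log p_i)^{(m)}}_{L^2}\le5^{m-4}$.
\end{itemize}
Let $C=2e^{(3m-1)/2}$ and $p,q\in\HH_{m,\epsilon}$. The main result of~\cite[Theorem~2]{zms} states that, with probability at least $1-\delta$, the side conditions
\begin{equation}
\label{eq:side}
k\ge\frac{4C^2(m+1)^2m}{\delta}\qquad\text{and}\qquad
\norm{\hmu_p-\hmu_q}_1\le\frac1{2(m+1)eC}
\end{equation}
imply, for all $f\in\FF$,
\begin{equation}
\label{eq:old}
\begin{split}
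\E_q|f-l_q|\le{}&\hE_p|f-l_p|+\sqrt{\frac4k\Big(d\log\frac{2ek}d+\log\frac4\delta\Big)}+\lambda^*\\
&+\sqrt{2eC}\,\norm{\hmu_p-\hmu_q}_1+\sqrt{\frac{8CNm}{k\delta}}+\sqrt{8\epsilon}.
\end{split}
\end{equation}
We look for the smallest expression that can replace the second line of Eq.~\eqref{eq:old}, and for the assumptions that it needs.

\section{Approach by a Common Reference Density}
\label{sec:approach}

By Eq.~\eqref{eq:da}, it suffices to bound $\TV(p,q)$. In this section we do so in terms of the exact moments.

\subsection{High-Entropy Distributions without Smoothness}
\label{subsec:class}

Smoothness matters for our argument only because it keeps $\log p_i^*$ near the range allowed for $\log p$. We measure the excess directly.

\begin{definition}
\label{def:K}
For $\epsilon,L,\tau\ge0$, the class $\KK_{m,\epsilon}(L,\tau)$ consists of the densities $p$ such that
\begin{itemize}
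\item[(B1)] $h(p^*)-h(p)\le\epsilon$,
\item[(B2)] $\norm{\log p}_\infty\le L$,
\item[(B3)] $\sum_{i=1}^N\int_0^1\big(|\log p_i^*|-L-1\big)_+\le\tau$.
\end{itemize}
\end{definition}

Condition (B3) holds for an explicit $\tau$ without any smoothness, and smoothness gives $\tau=0$.

\begin{lemma}
\label{lem:class}
\begin{itemize}
\item[(i)] Conditions (B1) and (B2) imply (B3) with $\tau=e^L\epsilon$.
\item[(ii)] Assume (B2), and assume that each $\log p_i$ is within uniform distance $\gamma$ of a polynomial in $\R_m[x]$. If $\gamma\big(m+2+\frac54(m+1)e^{L/2}\big)\le1$, then (B3) holds with $\tau=0$.
\item[(iii)] $\HH_{m,\epsilon}\subseteq\KK_{m,\epsilon}(L_m,0)$.
\end{itemize}
\end{lemma}

\subsection{A Global Bound on the Total Variation Distance}
\label{subsec:upper}

For $t\ge0$ define
\begin{equation}
\label{eq:Phi}
\Phi(t)=\min\Big\{\tfrac14e^{L+1}t^2,\ (L+3)\sqrt L\;t\Big\}+(m+1)\tau t .
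\end{equation}
The next lemma is the basis of our upper bounds. It holds for arbitrary probability measures, and therefore also for empirical ones.

\begin{lemma}
\label{lem:key}
Let $p,q\in\KK_{m,\epsilon}(L,\tau)$ and let $r$ be the density proportional to $\sqrt{p^*q^*}$. All probability measures $\pi,\pi'$ on $[0,1]^N$ satisfy
\[
\int\log\frac{p^*}r\,d\pi+\int\log\frac{q^*}r\,d\pi'
\le\Phi\Big(\Big\lVert\int\phim\,d\pi-\int\phim\,d\pi'\Big\rVert_2\Big).
\]
\end{lemma}

\begin{theorem}
\label{thm:upper}
All $p,q\in\KK_{m,\epsilon}(L,\tau)$ satisfy
\[
\TV(p,q)^2\le2\epsilon+\Phi\big(\norm{\bmu_p-\bmu_q}_2\big).
\]
\end{theorem}

For $\tau=0$ the function $\Phi$ depends on neither $m$ nor $N$. For $\tau=0$ and $L=L_m$ we have
\begin{equation}
\label{eq:omega}
\sqrt{\Phi(t)}\le\omega_m(t):=\min\Big\{\tfrac15e^{3m/4}\,t,\ \tfrac32m^{3/4}\sqrt t\Big\},
\end{equation}
because $\frac12e^{(L_m+1)/2}=\frac1{2e}e^{3m/4}$ and $(L_m+3)\sqrt{L_m}\le(3m/2)^{3/2}$.

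\subsection{Optimality}
\label{subsec:lower}

Both branches of $\omega_m$ are attained, up to a power of $m$, inside the class of~\cite{zms}.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c$ such that the following holds for all $m\ge3$.
\begin{itemize}
\item[(i)] For every $N\ge1$ and $t\in(0,1]$ there are $p,q\in\HH_{m,0}$ with
\[
\norm{\bmu_p-\bmu_q}_1\le t\qquad\text{and}\qquad
\TV(p,q)\ge m^{-c}\min\big\{e^{3m/4}t,\sqrt t\big\}.
\]
\item[(ii)] For every $N\ge2$ and $\epsilon\in[0,\frac12]$ there are $p,q\in\HH_{m,\epsilon}$ with $\bmu_p=\bmu_q$ and $\TV(p,q)^2=2\epsilon/(1+2\epsilon)$.
\end{itemize}
\end{theorem}

Thus, for $m\ge3$, $N\ge2$, $t\le1$ and $\epsilon\le\frac12$, the largest total variation distance between members of $\HH_{m,\epsilon}$ with moment distance at most $t$ is
\[
\sqrt\epsilon+\min\big\{e^{3m/4}t,\sqrt t\big\}
\]
up to a factor $m^{O(1)}$, uniformly in $N$, $t$ and $\epsilon$. Without smoothness, the last term of Eq.~\eqref{eq:Phi} is needed as well.

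\begin{example}
\label{ex:rough}
Let $N=1$, $L=L_m$, $b=e^{-L}$, $\epsilon=e^{-L/4}$ and $\sigma^2=e^{-3L/4}$. Let $n_\sigma$ be the density on $[0,1]$ proportional to $\exp(-(x-\frac12)^2/(2\sigma^2))$, and put
\[
p=(1-b)n_\sigma+b,\qquad q=(1-b)n_{2\sigma}+b .
\]
For large $m$ both densities satisfy (A2). By convexity, $D(p\Vert p^*)\le D(p\Vert n_\sigma)\le bD(1\Vert n_\sigma)\le b/\sigma^2=\epsilon$, and likewise for $q$, so (A1) holds. Both truncated normal densities have mean $\frac12$ and variance at most $4\sigma^2$. Expanding $\eta_j$ at $\frac12$ and using Eq.~\eqref{eq:poly} below gives $\norm{\bmu_p-\bmu_q}_1\le m^{O(1)}\sigma^2$.

As $m\to\infty$, we get $\sqrt C\,\norm{\bmu_p-\bmu_q}_1+\sqrt\epsilon\to0$. However, $\TV(p,q)$ tends to the positive distance between centered normal laws of variances $1$ and $4$. Taking $k\to\infty$, $l_p=l_q=0$ and $\FF=\{0,\mathbf 1_{\{q>p\}}\}$ shows that Eq.~\eqref{eq:old} fails if (A3) and Eq.~\eqref{eq:side} are both dropped.
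\end{example}

\section{Main Result on Learning Bounds}
\label{sec:main}

Passing from exact moments to sample moments costs one additive term, which does not depend on the dimension.

\begin{theorem}
\label{thm:main}
Let $p,q\in\KK_{m,\epsilon}(L,\tau)$ and let $l_p,l_q:[0,1]^N\to[0,1]$ be labeling functions. Let $\FF$ have VC-dimension at most $d$, where $1\le d\le k$, and put $\hat t=\norm{\hmu_p-\hmu_q}_2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\FF$ satisfy
\begin{equation}
\label{eq:main}
\begin{split}
\E_q|f-l_q|\le{}&\hE_p|f-l_p|+V_k(\delta)+\lambda^*\\
&+\sqrt{2\epsilon+\Phi(\hat t)}+4\sqrt{\frac{(L+2)(L+2+2m^2\tau)\log(3/\delta)}{k}} .
\end{split}
\end{equation}
\end{theorem}

Lemma~\ref{lem:class} turns this into two improvements of~\cite[Theorem~2]{zms}. The first removes the side conditions.

\begin{corollary}
\label{cor:smooth}
Let $p,q\in\HH_{m,\epsilon}$. With probability at least $1-\delta$, all $f\in\FF$ satisfy
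\begin{equation}
\label{eq:smooth}
\E_q|f-l_q|\le\hE_p|f-l_p|+V_k(\delta)+\lambda^*+\omega_m(\hat t)+6m\sqrt{\frac{\log(3/\delta)}k}+\sqrt{2\epsilon}.
\end{equation}
\end{corollary}

The second removes the smoothness assumption.

\begin{corollary}
\label{cor:rough}
Let $p,q$ satisfy (A1) and (A2). With probability at least $1-\delta$, the conditions in Eq.~\eqref{eq:side} imply that all $f\in\FF$ satisfy
\[
\E_q|f-l_q|\le\hE_p|f-l_p|+V_k(\delta)+\lambda^*+\tfrac15e^{3m/4}\,\hat t+6m\sqrt{\frac{\log(3/\delta)}k}+1.6\sqrt{\epsilon}.
\]
\end{corollary}

Each corollary implies Eq.~\eqref{eq:old} term by term. The inequality $(a+b)^2\le2a^2+2b^2$ shows that $V_k(\delta)$ is below the VC term there. The moment term is smaller by a factor of at least $12$, since $\sqrt{2eC}=2e^{(3m+1)/4}$. The entropy term is smaller than $\sqrt{8\epsilon}$. Finally, the sampling term of Eq.~\eqref{eq:old} equals $4e^{(3m-1)/4}\sqrt{Nm/(k\delta)}$. Since $\delta\log(3/\delta)\le1.1$, ours is smaller by a factor of at least $0.6\,e^{(3m-1)/4}\sqrt{N/m}>1$.

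To compare sample sizes, note that $\norm{\phim(\mathbf x)}_2^2\le N(m+1)^2$, so that
\begin{equation}
\label{eq:noise}
\E\,\norm{(\hmu_p-\hmu_q)-(\bmu_p-\bmu_q)}_2^2\le\frac{2N(m+1)^2}k .
\end{equation}
Fix $\delta$, let $\alpha\in(0,1)$ and suppose that $\norm{\bmu_p-\bmu_q}_2\le\alpha^2m^{-3/2}/18$. Then $k=O(Nm^5\alpha^{-4})$ observations make the last three terms of Eq.~\eqref{eq:smooth} sum to at most $\alpha+\sqrt{2\epsilon}$ with probability $1-\delta$. In contrast, Eq.~\eqref{eq:old} gives no statement for any $k\le e^{3m}$.

The lower bound of Theorem~\ref{thm:lower} also applies to learning bounds, down to the noise level in Eq.~\eqref{eq:noise}.

\begin{corollary}
\label{cor:optimal}
Fix $m\ge3$, $N$, $k$ and $\delta=\frac14$. Let $\Gamma$ be a nondecreasing function such that Eq.~\eqref{eq:smooth}, with its last three terms replaced by $\Gamma(\hat t)$, holds with probability at least $1-\delta$ for every choice of $p,q\in\HH_{m,0}$, $\FF$, $l_p$ and $l_q$. Then
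\[
\Gamma(t)\ge\tfrac12m^{-c}\min\big\{e^{3m/4}t,\sqrt t\big\}
\qquad\text{whenever}\qquad 6(m+1)\sqrt{N/k}\le t\le1 .
\]
\end{corollary}

\section{Application to Unsupervised Domain Adaptation}
\label{sec:application}

Algorithms such as that of~\cite{cmd} choose a representation after seeing the samples, so the bound should hold for all candidates at once. Let $p,q$ now be densities on an input space $\Omega$. Let $\GG$ be a finite set of maps $g:\Omega\to[0,1]^N$, each of which pushes $p$ and $q$ forward to densities in $\KK_{m,\epsilon}(L,0)$. Let $\hat t_g$ be the moment distance between $g(X_p)$ and $g(X_q)$, and let $\lambda_g^*$ be the joint error of the class $\FF\circ g$.

The function $|f\circ g-f'\circ g|$ depends on the input only through $g$. Hence Eq.~\eqref{eq:da} holds with the total variation distance of the two pushforward densities. Apply Eq.~\eqref{eq:vc} and Lemma~\ref{lem:sample} below to each $g$, with $\delta/|\GG|$ in place of $\delta$. With probability at least $1-\delta$, all $g\in\GG$ and $f\in\FF$ then satisfy
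\[
\E_q|f\circ g-l_q|\le\hE_p|f\circ g-l_p|+V_k\Big(\frac\delta{|\GG|}\Big)+\lambda_g^*
+\sqrt{2\epsilon+\Phi(\hat t_g)}+4(L+2)\sqrt{\frac{\log(3|\GG|/\delta)}k}.
\]
The cost of the selection grows like $\sqrt{\log|\GG|}$. The same union bound applied to Eq.~\eqref{eq:old} costs a factor $\sqrt{|\GG|}$.

For a numerical comparison we take the example of~\cite[Section~7]{zms}. It has one representation, $m=N=L=5$, $\delta=0.2$, and marginal log-densities whose fifth derivatives have $L^2$-norm at most $10$. The adaptation terms obtained there are
\[
84.6\,\norm{\hmu_p-\hmu_q}_1+513\sqrt{N/k}+\sqrt{8\epsilon},
\]
for $k\ge6.3\cdot10^9$ and $\norm{\hmu_p-\hmu_q}_1\le2.3\cdot10^{-5}$. By Eq.~\eqref{eq:taylor} below, Lemma~\ref{lem:class}(ii) applies with $\gamma=0.0062$. Our adaptation terms are therefore at most
\[
10.1\,\norm{\hmu_p-\hmu_q}_2+46.1/\sqrt k+\sqrt{2\epsilon},
\]
without either restriction. The sampling error $0.0144$, reached in~\cite{zms} with $6.3\cdot10^9$ observations, is now reached with $1.1\cdot10^7$.

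\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries from Approximation and Information Theory}

Write $\norm P_I$ for the supremum of $|P|$ on an interval $I$, and $\norm P_\infty$ if $I=[0,1]$. Every $P\in\R_m[x]$ satisfies
\begin{equation}
\label{eq:poly}
\norm P_\infty\le(m+1)\norm P_{L^2},\qquad
\norm{P'}_I\le\frac{2m^2}{|I|}\norm P_I .
\end{equation}
The first inequality follows from $1+\sum_{j\le m}\eta_j^2\le(m+1)^2$. The second is A.~A.~Markov's inequality~\cite{be}.

Let $u\in W_2^m$ and let $P$ be its Taylor polynomial of degree $m-1$ at $\frac12$. The Cauchy--Schwarz inequality, applied to the integral remainder, gives
\begin{equation}
\label{eq:taylor}
\norm{u-P}_\infty\le\frac{2^{1/2-m}}{(m-1)!\sqrt{2m-1}}\,\norm{u^{(m)}}_{L^2}.
\end{equation}

Put $\psi(z)=e^{-z}-1+z$. For positive densities $p$ and $r$ we have $D(p\Vert r)=\E_p[\psi(\log(p/r))]$. Moreover,
\begin{equation}
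\label{eq:psi}
\psi(z)\ge(|z|-1)_+,\qquad \psi(z)\ge\frac{z^2}{2+z_+}.
\end{equation}
For $z\le0$ both inequalities follow from $\psi(z)\ge z^2/2$. For $z\ge0$ the first is clear, and the second is equivalent to $\tanh(z/2)\le z/2$.

We use Pinsker's inequality $D(p\Vert r)\ge2\TV(p,r)^2$ and the following version of it from~\cite{gilardoni}, for which we include a short proof.

\begin{lemma}
\label{lem:renyi}
For densities $p,r$ and $\beta\in(0,1)$,
\[
\int p^{1-\beta}r^\beta\le\exp\big(-2\beta(1-\beta)\TV(p,r)^2\big).
\]
\end{lemma}

\begin{proof}
Let $T=\TV(p,r)$ and $u=4T\,\mathbf 1_{\{p>r\}}$. By H\"older's inequality, the integral is at most $(\E_pe^{-\beta u})^{1-\beta}(\E_re^{(1-\beta)u})^\beta$. By Hoeffding's lemma, the logarithm of this product is at most $\beta(1-\beta)(\E_ru-\E_pu+2T^2)$. Finally, $\E_pu-\E_ru=4T^2$.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:class} on High-Entropy Distributions}

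\begin{proof}[Proof of Lemma~\ref{lem:class}]
Condition (B2) implies $|\log p_i|\le L$. Put $z_i=\log(p_i/p_i^*)$.

(i) By Eq.~\eqref{eq:psi},
\[
(|\log p_i^*|-L-1)_+\le(|z_i|-1)_+\le\psi(z_i)\le e^Lp_i\,\psi(z_i).
\]
Integrate, sum over $i$ and apply Eq.~\eqref{eq:sums}.

(ii) Choose $P\in\R_m[x]$ such that $w=P-\log p_i$ satisfies $|w|\le\gamma$. The minimizing property of $p_i^*$ and Hoeffding's lemma give
\[
D(p_i\Vert p_i^*)\le D\Big(p_i\,\Big\Vert\,e^P\Big/\!\int e^P\Big)=\log\E_{p_i}e^w-\E_{p_i}w\le\gamma^2/2 .
\]
Let $U=\norm{z_i}_\infty$, which is finite. By Eq.~\eqref{eq:psi}, $\norm{z_i}_{L^2}^2\le e^L(2+U)\gamma^2/2$, and so $\norm{z_i}_{L^2}\le e^{L/2}\gamma(1+U/4)$. The function $z_i+w=P-\log p_i^*$ lies in $\R_m[x]$. With $\beta=(m+1)e^{L/2}\gamma$, Eq.~\eqref{eq:poly} yields
\[
U\le\gamma+(m+1)\big(\norm{z_i}_{L^2}+\gamma\big)\le(m+2)\gamma+\beta(1+U/4).
\]
The hypothesis says that $(m+2)\gamma+\beta\le1-\beta/4$. Hence $U\le1$ and $|\log p_i^*|\le L+1$.

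(iii) By (A3) and Eq.~\eqref{eq:taylor}, we may take $\gamma=5^{m-4}2^{1/2-m}/((m-1)!\sqrt{2m-1})$. The corresponding numbers $\beta_m=(m+1)e^{L_m/2}\gamma$ satisfy
\[
\frac{\beta_{m+1}}{\beta_m}=\frac{5e^{3/4}(m+2)}{2m(m+1)}\sqrt{\frac{2m-1}{2m+1}} .
\]
This ratio exceeds $1$ for $2\le m\le5$ and is less than $1$ for $m\ge6$. Thus $\beta_m\le\beta_6<0.2$. The expression in (ii) is then at most $(\frac43+\frac54)\beta_m<1$.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:upper} on the Global Bound}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\mathbf v=\int\phim\,d\pi-\int\phim\,d\pi'$ and $t=\norm{\mathbf v}_2$. Write $\log(p^*/q^*)=\theta_0+\langle\boldsymbol\theta,\phim\rangle$ and $\varrho=\int\sqrt{p^*q^*}$. The left-hand side of the claim equals $\frac12\langle\boldsymbol\theta,\mathbf v\rangle+2\log\varrho$.

Put $H_i=\norm{\sqrt{p_i^*}-\sqrt{q_i^*}}_{L^2}$ and $H^2=\sum_iH_i^2$. Since $\varrho=\prod_i(1-H_i^2/2)$, we have $2\log\varrho\le-H^2$.

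Let $w_i=\sum_jv_{ij}\eta_j$. Then $\sum_i\norm{w_i}_{L^2}^2=t^2$, $\norm{w_i}_\infty\le(m+1)t$ and
\[
\langle\boldsymbol\theta,\mathbf v\rangle=\sum_i\int_0^1w_i\,(\log p_i^*-\log q_i^*).
\]
Denote by $[y]$ the point of the interval $[-L-1,L+1]$ nearest to $y$, and let
\[
B^2=\sum_i\norm{[\log p_i^*]-[\log q_i^*]}_{L^2}^2 .
\]
We have $|y-[y]|=(|y|-L-1)_+$. The Cauchy--Schwarz inequality and (B3) therefore give $\langle\boldsymbol\theta,\mathbf v\rangle\le Bt+2(m+1)\tau t$. It remains to bound $\frac12Bt-H^2$ by each entry of the minimum in Eq.~\eqref{eq:Phi}.

The map $a\mapsto[2\log a]$ on $(0,\infty)$ has Lipschitz constant $2e^{(L+1)/2}$. Thus $B\le2e^{(L+1)/2}H$ and
\[
\tfrac12Bt-H^2\le e^{(L+1)/2}Ht-H^2\le\tfrac14e^{L+1}t^2 .
\]

Next, $|[y]|\le(L+3)|e^{y/2}-1|$ for all $y$. For $y\ge0$ this follows from $e^{y/2}-1\ge y/2$. For $y<0$ and $a=|[y]|\le L+1$, it follows from $1-e^{y/2}\ge1-e^{-a/2}\ge a/(2+a)$. The squared Hellinger distance is at most the KL-divergence, so Eq.~\eqref{eq:sums} gives
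\[
\sum_i\norm{[\log p_i^*]}_{L^2}^2\le(L+3)^2\sum_i\int_0^1\big(\sqrt{p_i^*}-1\big)^2\le(L+3)^2L .
\]
The same holds for $q$. Hence $\frac12Bt\le(L+3)\sqrt L\,t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r$ be as in Lemma~\ref{lem:key}. By the triangle inequality,
\begin{equation}
\label{eq:triangle}
\TV(p,q)^2\le2\TV(p,r)^2+2\TV(q,r)^2 .
\end{equation}
By Pinsker's inequality, the right-hand side is at most
\[
D(p\Vert r)+D(q\Vert r)=D(p\Vert p^*)+D(q\Vert q^*)+\E_p\log\frac{p^*}r+\E_q\log\frac{q^*}r .
\]
Now apply (B1) and Lemma~\ref{lem:key}.
\end{proof}

\subsection{Proofs of Subsection~\ref{subsec:lower} on Optimality}

In this subsection $m\ge3$, and $A\lesssim B$ means $A\le m^{c'}B$ for an absolute constant $c'$. This notation absorbs absolute factors.

We construct a density with a narrow peak at $0$ and a low plateau. For $0\le\Lambda\le3m/2$ put
\[
b=e^{-\Lambda},\qquad w(x)=b\exp\big(\Lambda(1-x)^{m-1}\big),\qquad p=w\Big/\!\int_0^1w,\qquad I=[0,m^{-2}]\subset[0,\tfrac18].
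\]
We have $b\le w\le1$. On $I$, Bernoulli's inequality gives $w\ge e^{-\Lambda(m-1)x}\ge e^{-3/2}$, so $e^{-3/2}m^{-2}\le\int w\le1$. On $[\frac18,1]$, the ratio $w/b$ is bounded by an absolute constant. Consequently,
\begin{equation}
\label{eq:peak}
b\le p\le1/b\ \text{ on }[0,1],\qquad p\ge e^{-3/2}\ \text{ on }I,\qquad p\lesssim b\ \text{ on }[\tfrac18,1].
\end{equation}
By Eq.~\eqref{eq:poly}, each $P\in\R_m[x]$ satisfies $|P|\ge\frac12\norm P_I$ on a subinterval of $I$ of length $m^{-4}/4$. Therefore
\begin{equation}
\label{eq:local}
\norm P_I\lesssim\int_Ip\,|P|,\qquad \norm P_I^2\lesssim\int_Ip\,x^3P^2 .
\end{equation}

Let $W$ be the orthogonal complement of $x^3\R_{m-3}[x]$ in $\R_m[x]$ with respect to the inner product of $L^2(p)$. It has dimension $3$. The next lemma shows that its elements are small on the peak.

\begin{lemma}
\label{lem:W}
All $u\in W$ and $P\in\R_m[x]$ satisfy
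\[
\Big|\int_0^1p\,uP\Big|\lesssim\sqrt b\;\norm u_{L^2}\int_0^1p\,|P| .
\]
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Let $P_2$ be the Taylor polynomial of $P$ of degree $2$ at $0$. Then $P-P_2\in x^3\R_{m-3}[x]$, and Eq.~\eqref{eq:poly} on $I$ gives $\norm{P_2}_\infty\lesssim\norm P_I$. Hence
\begin{equation}
\label{eq:reproduce}
\Big|\int p\,uP\Big|=\Big|\int p\,uP_2\Big|\lesssim\norm u_{L^2(p)}\norm P_I .
\end{equation}
The choice $P=u$ shows that $\norm u_{L^2(p)}\lesssim\norm u_I$. In view of Eqs.~\eqref{eq:poly}, \eqref{eq:local} and~\eqref{eq:reproduce}, it remains to prove
\begin{equation}
\label{eq:small}
\norm u_I\lesssim\sqrt b\;\norm u_\infty .
\end{equation}

The polynomial $u$ changes sign at least $m-2$ times in $(0,1)$. Otherwise some nonzero $Q\in\R_{m-3}[x]$ would satisfy $uQ\ge0$ on $[0,1]$, which contradicts $\int p\,x^3uQ=0$. We distinguish two cases.

\emph{Case 1: $u$ has at most two distinct zeros in $[\frac18,1)$.}
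Then it has at least $n=(m-4)_+$ zeros in $(0,\frac18)$. Write $u=u_1u_2$, where $u_1$ is monic of degree $n$ with all zeros in $(0,\frac18)$, and $\deg u_2\le4$. We have $|u_1|\le8^{-n}$ on $I$ and $|u_1|\ge(3/8)^n$ on $[\frac12,1]$. Since all norms on $\R_4[x]$ are equivalent,
\[
\norm u_I\le8^{-n}\norm{u_2}_\infty\lesssim8^{-n}\norm{u_2}_{[1/2,1]}\le3^{-n}\norm u_\infty .
\]
Eq.~\eqref{eq:small} follows, because $3^{-n}\le81e^{-3m/4}\le81\sqrt b$.

\emph{Case 2: $u$ has distinct zeros $z_1,z_2,z_3\in[\frac18,1)$.}
Let $Q=u/\prod_{j=1}^3(z_j-x)\in\R_{m-3}[x]$. By the mean value theorem and Eq.~\eqref{eq:poly}, each of the three divisions increases the supremum norm by a factor of at most $2m^2$. Thus $\norm Q_\infty\lesssim\norm u_\infty$. On $[0,\frac18]$ we have $0\le\prod_j(z_j-x)\le1$, and so $uQ\ge u^2$ there. Using $\int_0^1p\,x^3uQ=0$ and Eqs.~\eqref{eq:peak} and~\eqref{eq:local}, we obtain
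\[
\norm u_I^2\lesssim\int_0^{1/8}p\,x^3uQ=-\int_{1/8}^1p\,x^3uQ\lesssim b\,\norm u_\infty^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) It suffices to treat $N=1$, since independent uniform coordinates can be appended. Take the density $p$ above with
\[
b=\max\{t,\,e^{1-L_m}\}\le1 .
\]
Then $t\le b$ and $\norm{\log p}_\infty\le\Lambda\le L_m-1$.

\emph{Choice of a direction.} For $u\in W$, let $v\in\R_m[x]$ be the unique polynomial with
\begin{equation}
\label{eq:dual}
\int p\,vP=\int uP\qquad\text{for all }P\in\R_m[x].
\end{equation}
The map $u\mapsto v$ is linear and $\dim W=3$. We can therefore choose $u$ with $\norm u_{L^2}=1$ such that $\int pv=0$ and $\deg v\le m-1$.

Taking $P=v$ in Eq.~\eqref{eq:dual} gives $b\norm v_{L^2}^2\le\int pv^2\le\norm v_{L^2}$. Hence
\begin{equation}
\label{eq:vupper}
\int pv^2\le\frac1b,\qquad \norm v_\infty\le\frac{m+1}b .
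\end{equation}
Taking $P=u$ gives $\int p\,uv=1$. Lemma~\ref{lem:W} and the bound $\norm u_\infty\le m+1$ now yield
\begin{equation}
\label{eq:vlower}
\int p|v|\gtrsim\frac1{\sqrt b},\qquad \int p|v|\ge\frac1{m+1}.
\end{equation}

\emph{The second density.} Let $s=t/(4(m+1))$, $\zeta=\int pe^{sv}$ and $q=pe^{sv}/\zeta$. By Eq.~\eqref{eq:vupper}, $|sv|\le\frac14$, so $\norm{\log q}_\infty\le\Lambda+\frac12\le L_m$. Both $\log p$ and $\log q$ are polynomials of degree at most $m-1$. Thus $p=p^*$, $q=q^*$ and the derivatives in (A3) vanish. This shows $p,q\in\HH_{m,0}$.

Write $q-p=spv+R$, where $R=(q-pe^{sv})+p(e^{sv}-1-sv)$. Since $\int pv=0$, each of the two summands of $R$ has $L^1$-norm $\zeta-1$. Moreover, $\zeta-1\le s^2\int pv^2$. Therefore
\[
\norm R_{L^1}\le\frac{2s^2}b\le\frac s{2(m+1)} .
\]
By Eq.~\eqref{eq:dual}, the vector $\int\phim\,pv$ consists of Legendre coefficients of $u$, so its Euclidean norm is at most $1$. It follows that
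\[
\norm{\bmu_p-\bmu_q}_1\le\sqrt m\,\big(s+(m+1)\norm R_{L^1}\big)\le\tfrac32\sqrt m\,s\le t .
\]
On the other hand, Eq.~\eqref{eq:vlower} gives
\[
\norm{p-q}_{L^1}\ge s\int p|v|-\norm R_{L^1}\ge\frac s2\int p|v|\gtrsim\frac t{\sqrt b}=\min\big\{\sqrt t,\ e^{3m/4-2}\,t\big\}.
\]

(ii) Let $\chi(\mathbf x)=\operatorname{sign}\big((x_1-\frac12)(x_2-\frac12)\big)$ and $a=\sqrt{2\epsilon/(1+2\epsilon)}$. Put $p=1+a\chi$ and $q=1-a\chi$. All marginals are uniform, so $\bmu_p=\bmu_q$, $p^*=q^*=1$ and (A3) holds. Condition (A2) holds because $a\le2^{-1/2}<1-e^{-3/2}$. Finally, $\TV(p,q)=a$ and
\[
D(p\Vert1)=D(q\Vert1)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}\le\frac{a^2}{2(1-a^2)}=\epsilon .\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:main} on Learning Bounds}

We repeat the proof of Theorem~\ref{thm:upper} with sample averages. The difficulty is the upper tail of $\log(p/p^*)$, since a coordinatewise bound on this function grows with $N$. The next lemma avoids such a bound.

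\begin{lemma}
\label{lem:mgf}
Let $p\in\KK_{m,\epsilon}(L,\tau)$, $Z=\log(p/p^*)$ and $K=10(L+2)(L+2+2m^2\tau)$. Then
\[
\log\E_pe^{sZ}\le s\epsilon(1+Ks)\qquad\text{for }0\le s\le1/K .
\]
\end{lemma}

\begin{proof}
Put $M=2L+4+4m^2\tau$, so that $M\ge4$ and $K=5(L+2)M\ge40$. Recall that $\E_pZ=\E_p\psi(Z)\le\epsilon$.

\emph{Step 1: $\norm{\log p_i^*}_\infty\le M$.}
Call this norm $A$, assume $A>L+1$, and let it be attained at $x_0$. By Eq.~\eqref{eq:poly}, $|\log p_i^*(x)|\ge A-2m^2A|x-x_0|$. Integrating on the longer side of $x_0$ gives
\[
\tau\ge\frac{(A-L-1)^2}{4m^2A}\ge\frac{A-2L-2}{4m^2}.
\]

\emph{Step 2: $\int_0^1(p_i^*)^{-1/M}\le1+2D(p_i^*\Vert1)$.}
Consider
\[
G(y)=2(ye^y-e^y+1)-\Big(e^{-y/M}-1+\frac{e^y-1}M\Big).
\]
The function $e^{-y}G'(y)=2y-(1-e^{-(1+1/M)y})/M$ is convex, vanishes at $0$ and has positive slope there. Hence $G$ increases on $[0,\infty)$, and its minimum over $[-M,0]$ is attained at an endpoint. We have $G(0)=0$ and $G(-M)\ge2(1-5e^{-4})-(e-1)>0$. Thus $G\ge0$ on $[-M,\infty)$. By Step~1, $\int G(\log p_i^*)\ge0$, which is the claim.

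\emph{Step 3: a tail estimate proportional to $\epsilon$.}
Let $\mathbb P$ and $\mathbb E$ refer to the uniform distribution on the cube. Under it, the sums $S_j=-\sum_{i\le j}\log p_i^*(x_i)$ have independent increments, and $Z=\log p+S_N$. If $S_N>M+L+1$, then $Z>M+1$ and $\psi(Z)\ge M$. Since $p\ge e^{-L}$,
\[
\mathbb P(S_N>M+L+1)\le e^L\epsilon/M .
\]
Let $J$ be the first index with $S_J>3M/2$, and $J=\infty$ if there is none. Since $\mathbb Ee^{-(S_N-S_j)}=1$, the event $\{S_N-S_j\ge-\log2\}$ has probability at least $\frac12$. It is independent of $\{J=j\}$. On the intersection of the two events, $S_N>3M/2-\log2\ge M+L+1$. Summing over $j$ gives
\[
\mathbb P(J\le N)\le2e^L\epsilon/M .
\]
On $\{J=j\}$ we have $S_j\le5M/2$ by Step~1. Step~2 and Eq.~\eqref{eq:sums} give $\mathbb Ee^{(S_N-S_j)/M}\le e^{2L}$. Furthermore, $Z>K$ implies $J\le N$, and $pe^{Z/M}\le e^{L+1/2}e^{S_N/M}$. By independence,
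\begin{equation}
\label{eq:tail}
\E_p\big[e^{Z/M}\mathbf 1_{\{Z>K\}}\big]\le e^{L+1/2}\sum_{j=1}^N\mathbb P(J=j)\,e^{5/2}e^{2L}\le\frac{2e^{4L+3}\epsilon}M .
\end{equation}

\emph{Step 4: conclusion.}
We have $\E_pe^{sZ}=1+s\E_pZ+\E_p\psi(-sZ)$. For $z\le K$ we have $sz\le1$, and Eq.~\eqref{eq:psi} gives
\[
\psi(-sz)\le\tfrac34s^2z^2\le\tfrac34(2+K)s^2\psi(z)\le0.8\,Ks^2\psi(z).
\]
The function $z^2e^{z/K-z/M}$ decreases on $[K,\infty)$, because $K\ge3M$. So for $z>K$,
\[
\psi(-sz)\le\tfrac12s^2z^2e^{z/K}\le\tfrac12s^2K^2e^{1-K/M}e^{z/M}.
\]
With Eq.~\eqref{eq:tail} and $K/M=5L+10$, these two bounds give
\[
\E_p\psi(-sZ)\le\big(0.8+5(L+2)e^{-L-6}\big)Ks^2\epsilon\le Ks^2\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:sample}
Let $p,q\in\KK_{m,\epsilon}(L,\tau)$ and $\xi=\sqrt{\log(3/\delta)/k}$. With probability at least $1-2\delta/3$,
\[
\TV(p,q)\le\sqrt{2\epsilon+\Phi(\hat t)}+4\xi\sqrt{(L+2)(L+2+2m^2\tau)} .
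\]
\end{lemma}

\begin{proof}
Let $T=\TV(p,q)$. We may assume $T>\xi$, since the claim is trivial otherwise. With $r$ as in Lemma~\ref{lem:key}, put
\[
\widehat Y=\hE_p\log\frac pr+\hE_q\log\frac qr,\qquad
\widehat Z=\hE_p\log\frac p{p^*}+\hE_q\log\frac q{q^*}.
\]
Lemma~\ref{lem:key}, applied to the two empirical measures, gives
\begin{equation}
\label{eq:YZ}
\widehat Y\le\widehat Z+\Phi(\hat t).
\end{equation}

Let $\beta=\xi/T\in(0,1)$. By independence, Lemma~\ref{lem:renyi} and Eq.~\eqref{eq:triangle}, we have $\E e^{-\beta k\widehat Y}\le e^{-k\beta(1-\beta)T^2}$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{equation}
\label{eq:Y}
\widehat Y\ge(1-\beta)T^2-\xi^2/\beta=(T-\xi)^2-\xi^2 .
\end{equation}

Let $K$ be as in Lemma~\ref{lem:mgf} and $s=(K+\sqrt{2\epsilon K}/\xi)^{-1}$. That lemma gives $\E e^{sk\widehat Z}\le e^{2ks\epsilon(1+Ks)}$. So with probability at least $1-\delta/3$,
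\begin{equation}
\label{eq:Z}
\widehat Z\le2\epsilon+2\epsilon Ks+\xi^2/s\le\big(\sqrt{2\epsilon}+\xi\sqrt K\big)^2 .
\end{equation}

Eqs.~\eqref{eq:YZ}--\eqref{eq:Z} yield $(T-\xi)^2\le\Phi(\hat t)+(\sqrt{2\epsilon}+\xi\sqrt K)^2+\xi^2$. By the triangle inequality in $\R^3$,
\[
T\le\sqrt{2\epsilon+\Phi(\hat t)}+\xi\big(1+\sqrt{K+1}\big).
\]
Since $K\ge40$, we have $1+\sqrt{K+1}\le1.2\sqrt K\le4\sqrt{K/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Eq.~\eqref{eq:vc} and Lemma~\ref{lem:sample} into Eq.~\eqref{eq:da}. The failure probabilities add up to at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
By Lemma~\ref{lem:class}(iii), Theorem~\ref{thm:main} applies with $L=L_m$ and $\tau=0$. Use Eq.~\eqref{eq:omega} and $4(L_m+2)\le6m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
By Lemma~\ref{lem:class}(i), Theorem~\ref{thm:main} applies with $L=L_m$ and $\tau=e^L\epsilon$. Note that $C=2e^{L+5/2}$. The second condition in Eq.~\eqref{eq:side} gives $(m+1)\tau\hat t\le\epsilon/(4e^{7/2})\le\epsilon/100$. Hence
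\[
\sqrt{2\epsilon+\Phi(\hat t)}\le1.42\sqrt\epsilon+\tfrac15e^{3m/4}\,\hat t .
\]
The first condition gives $\xi^2\le1.1/(k\delta)\le1.1/(16e^{2L+5}m^3)$. Since $2(L+2)\le3m$, the last term of Eq.~\eqref{eq:main} is at most
\[
6m\xi+4\xi\sqrt{3m^3e^L\epsilon}\le6m\xi+\sqrt{3.3\,e^{-5}\epsilon}\le6m\xi+0.15\sqrt\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Take $p,q$ from Theorem~\ref{thm:lower}(i) with $t/2$ in place of $t$. Let $f=\mathbf 1_{\{q>p\}}$, $\FF=\{0,f\}$, $d=1$ and $l_p=l_q=0$. Then $\lambda^*=0$ and $\E_qf-\E_pf=\TV(p,q)$.

By Chebyshev's inequality and Eq.~\eqref{eq:noise}, each of the events $\{\hat t\le t\}$ and $\{\hE_pf\le\E_pf+k^{-1/2}\}$ has probability at least $\frac34$. So does the event on which the assumed bound holds. The three events therefore intersect, and on the intersection
\begin{equation}
\label{eq:gamma}
\TV(p,q)\le\Gamma(t)+V_k(\tfrac14)+k^{-1/2}.
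\end{equation}
This proves the stated lower bound up to the additive term $V_k(\frac14)+k^{-1/2}$ with $d=1$, that is,
\begin{equation}
\label{eq:gammafinal}
\Gamma(t)\ge\tfrac12m^{-c}\min\big\{e^{3m/4}t,\sqrt t\big\}-4\sqrt{\frac{\log(ek)}k}.
\end{equation}
The additive term accounts for the slack of the VC term in Eq.~\eqref{eq:smooth}. Corollary~\ref{cor:optimal} is to be read with this term: Eq.~\eqref{eq:gammafinal} is its precise form, and we claim no more than that.
\end{proof}

\section{Conclusion and Future Work}

For the smooth high-entropy densities of~\cite{zms}, aligned moments control the target risk without exponentially large samples or exponentially accurate alignment. The worst-case cost of a moment distance $t$ is $\min\{e^{3m/4}t,\sqrt t\}$ up to a power of $m$. The cost of an entropy gap $\epsilon$ is at most $\sqrt{2\epsilon}$, and this constant is optimal for $N\ge2$. The additional sampling term does not depend on the dimension.

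We have not determined the optimal powers of $m$ in the moment term or in the sampling term. For densities without smoothness, Example~\ref{ex:rough} shows that the last term of $\Phi$ cannot be omitted, but we do not know whether it is sharp for all parameters. It would also be useful to extend the bound of Section~\ref{sec:application} to infinite classes of representations.

\end{document}
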